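# Optimal weight-oblivious sketches for the generalized and restricted SVD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized generalized CUR algorithms compress a matrix $A$ before consulting the reference matrix that weights it. We determine how large such a weight-oblivious sketch must be. The goal is a rank-$k$ approximation whose squared weighted Frobenius error is within a factor $1+\varepsilon$ of optimal, with probability $2/3$. The cost is the number of products with $A$ or $A^\top$, in the worst case over all dimensions. Let $\varepsilon\le10^{-4}$, and let the bounds $\kappa,\kappa_B,\kappa_G$ on the condition numbers of the weights be at least $2$. For matrix pairs the optimal cost is $\Theta(k\kappa^2/\varepsilon)$, and the Gaussian range finder attains it. For matrix triplets, replacing $A$ by any projection $QQ^\top A$, even its exact truncated SVD, requires $\Omega(k\kappa_B^2\kappa_G^2/\varepsilon^2)$ columns in $Q$. This order is sharp, and it is also the cost of serving all weights at once. For weights that are independent of the sketch, we construct a single-pass algorithm with cost $O(k(\kappa_B^2+\kappa_G^2)/\varepsilon)$ and prove a matching lower bound for all adaptive weight-oblivious algorithms.

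## 1 Introduction

A data matrix often has to be approximated relative to other matrices, such as a background data set or the covariance factors of noise. The generalized SVD (GSVD) does this for a pair of matrices, and the restricted SVD (RSVD) [19] does it for a triplet $(A,B,G)$. We call the reference matrices *weights*. Gidisu and Hochstenbach used the two factorizations to select rows and columns, obtaining the generalized CUR (GCUR) decomposition [8] and the RSVD-CUR decomposition [9].

Cao, Wei and Xie [4] accelerated these methods by randomization. Following [18], their algorithms for pairs compute an orthonormal basis $Q$ of $A\Omega$, where $\Omega$ is Gaussian with $k+p$ columns, and replace $A$ by $QQ^\top A$ in the GSVD. Their L-DEIM variant uses an even narrower sketch. For triplets they sketch the weights and keep $A$ whole.

The compression of $A$ in [4] never uses the weight. This is useful when $A$ can no longer be accessed by the time the weight is known, or when several weights are to be tried. It raises two questions. How small can such a sketch be? Does the same compression work for triplets?

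We answer both questions up to absolute constants, in the weighted Frobenius norm that the truncated GSVD and RSVD minimize. Under the assumptions in the abstract, the following sketch sizes are necessary and sufficient.

| Setting | Sketch size | Theorems |
|---|---|---|
| Pairs | $k\kappa^2/\varepsilon$ | 3.1, 3.2 |
| Triplets, $A$ replaced by $QQ^\top A$ | $k\kappa_B^2\kappa_G^2/\varepsilon^2$ | 3.2, 4.1 |
| Triplets, all weights at once | $k\kappa_B^2\kappa_G^2/\varepsilon^2$ | 3.2, 4.1 |
| Triplets, weights independent of the sketch | $k(\kappa_B^2+\kappa_G^2)/\varepsilon$ | 3.1, 4.3 |

For pairs, the compression in [4] is therefore optimal among weight-oblivious methods, but its width must grow with $\kappa^2$. For triplets it can be improved. When $\kappa_B=\kappa_G=\kappa$, every projection needs size of order $k(\kappa^2/\varepsilon)^2$, while our algorithm needs only $k\kappa^2/\varepsilon$. These results concern the approximate GSVD and RSVD, and they do not conflict with the unweighted CUR bounds of [4].

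The closest earlier bounds are upper bounds. Saibaba, Hart and van Bloemen Waanders [13] analyze a randomized SVD with two weights, which are applied between the products with $A$. Boullé and Townsend [2] analyze the range finder with correlated Gaussian vectors. Sharp lower bounds for unweighted sketching methods were obtained by Epperly and Webber [7]. If the weights are known from the start, then $k\varepsilon^{-1/3}$ products suffice up to logarithms, whatever their conditioning, by applying [1] to the weighted matrix. We know of no earlier lower bounds for weight-oblivious sketches, nor of such a sketch whose size is additive in the two squared condition numbers.

Several of our tools are borrowed. Conditioning an invariant random matrix on adaptive queries is the method of [3, 14], and pairs of matrices with identical products are used in [10]. The distinction between guarantees for each input and for all inputs is familiar from compressed sensing [6]. Our algorithm starts from two-sided sketches [5, 15] and from the idea, used in Hutch++ [12], of deflating a matrix and estimating the remainder without bias. The new step joins two such estimates along a staircase, in bases chosen after the weights arrive.

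Section 2 fixes the model and collects auxiliary results. Section 3 proves the general lower bound and settles the case of pairs. Section 4 treats triplets. Section 5 gives an example for the GCUR algorithm itself, and Section 6 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the 2-norm and $\langle\cdot,\cdot\rangle$ for the trace inner product. A rank-$k$ truncated SVD of $X$ is denoted by $[X]_k$, with ties broken arbitrarily, and $\tau_k(X)=\sum_{j>k}\sigma_j^2(X)$. Gaussian matrices have independent standard normal entries. The letters $C,c$ denote positive absolute constants, and arithmetic is exact. We often use

$$|\langle Y,Z\rangle|\le\|[Y]_j\|_F\|Z\|_F\le\sqrt j\,\|Y\|\,\|Z\|_F\qquad\text{if }\operatorname{rank}Z\le j .$$

### 2.1 GSVD and RSVD

Let $A\in\mathbb R^{m\times n}$. Let $B$ have $m$ rows and full row rank, and let $G$ have $n$ columns and full column rank. Suppose that their condition numbers are at most $\kappa_B$ and $\kappa_G$. The restricted singular values of $(A,B,G)$ are the singular values of $B^\dagger AG^\dagger$. Put

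$$L=\|B\|(BB^\top)^{-1/2},\qquad R=\|G\|(G^\top G)^{-1/2},\qquad M=LAR,\qquad \tau=\tau_k(M).$$

Then $I\preceq L\preceq\kappa_BI$ and $I\preceq R\preceq\kappa_GI$. Every such pair $(L,R)$ occurs, and we call it *admissible*. Since $\|L^{-1}\|,\|R^{-1}\|\le1$,

$$\tau_k(A)\le\tau,\qquad \tau_k(LA)\le\tau,\qquad \tau_k(AR)\le\tau. \tag{2.1}$$

The rank-$k$ truncated RSVD is $L^{-1}[M]_kR^{-1}$. It minimizes $\|B^\dagger(A-\hat A)G^\dagger\|_F$ over matrices $\hat A$ of rank at most $k$. For any such $\hat A$ define

$$\operatorname{exc}(\hat A)=\|L(A-\hat A)R\|_F^2-\tau\ \ge0 .$$

We call $\hat A$ *$\varepsilon$-accurate* if $\operatorname{exc}(\hat A)\le\varepsilon\tau$. The GSVD of a pair is the case $\kappa_B=1$, that is, $L=I$. Its reference matrix, called $B$ in [4], is then our $G$.

A *weight-oblivious algorithm with $\ell$ products* has two stages.

1. Knowing the dimensions and $k,\varepsilon,\kappa_B,\kappa_G$, it computes at most $\ell$ products $Ax$ or $A^\top x$. The vectors may be random and may depend on earlier answers.
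2. It receives the weights and returns $\hat A$ of rank at most $k$, with no further access to $A$.

Computation is unrestricted in both stages.

### 2.2 Auxiliary Results

Let $\Gamma$ be an $a\times b$ Gaussian matrix and let $X$ be fixed. Propositions 10.1, 10.3 and 10.4 of [11] give, after integration of the tails,

$$\mathbb E\|X\Gamma\|^2\le C(\|X\|_F^2+b\|X\|^2),\qquad \mathbb E\|\Gamma^\dagger\|^4\le C/b^2\quad\text{if }b\ge\max(2a,8). \tag{2.2}$$

The first lemma is a graded form of the range finder bound of [11].

**Lemma 2.1.** *Let $\Omega$ be Gaussian with $q\ge8k$ columns, and let $r=\operatorname{rank}(X\Omega)$. Let $\Pi_i$ project onto the orthogonal complement of the $i$ leading left singular vectors of $X\Omega$. Then*

$$\mathbb E\|\Pi_rX\|^2\le C\tau_k(X)/q,\qquad \mathbb E\sum_{k\le i<r}\|\Pi_iX\|^2\le C\tau_k(X).$$

*Proof.* Write $X=X_1+X_2$ with $X_1=[X]_{\lfloor q/2\rfloor}$. Let $V_1$ be an orthonormal basis of the row space of $X_1$, and put $\Gamma=V_1^\top\Omega$. Then

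$$X=X\Omega\Gamma^\dagger V_1^\top+Z,\qquad Z=X_2-X_2\Omega\Gamma^\dagger V_1^\top,$$

and hence $\|\Pi_iX\|\le\sigma_{i+1}(X\Omega)\|\Gamma^\dagger\|+\|Z\|$.

We have $\|X_2\|_F^2\le\tau_k(X)$ and $\|X_2\|^2\le C\tau_k(X)/q$. Since $X_2\Omega$ is independent of $\Gamma$, (2.2) gives $\mathbb E\|Z\|^2\le C\tau_k(X)/q$. Taking $i=r$ proves the first bound.

For the second, note that $\tau_k(X\Omega)\le\|(X-[X]_k)\Omega\|_F^2$. The right side has second moment at most $3q^2\tau_k(X)^2$. Cauchy–Schwarz and (2.2) give $\mathbb E[\tau_k(X\Omega)\|\Gamma^\dagger\|^2]\le C\tau_k(X)$. Now sum over $i$ and use $r\le q$. ∎

The next lemma concerns truncation. Part (c), whose proof uses Wedin's argument [17], shows that only one block of a perturbation matters to first order.

**Lemma 2.2.** *Let $K$ be a matrix, $\sigma=\sigma_{k+1}(K)$, and $\mathcal E(X)=\|K-X\|_F^2-\tau_k(K)$. Let $\Delta$ be a perturbation with $\delta=\|\Delta\|$.*

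*(a) If $\sigma_k(K)>0$ and $\operatorname{rank}X\le k$, then $\mathcal E(X)\ge(1-\sigma/\sigma_k(K))\|X-[K]_k\|_F^2$.*

*(b) $\mathcal E([K+\Delta]_k)\le8k\delta^2+4\delta\sqrt{2k\tau_k(K)}$.*

*(c) Suppose $\sigma>0$. Let $U_0,V_0$ contain the singular vectors of $K$ for the $d$ singular values exceeding $\sigma/2$, and let $\delta_0=\|U_0^\top\Delta V_0\|$. Then*

$$\mathcal E([K+\Delta]_k)\le48k\delta^2+24k\delta_0\sqrt{\tau_k(K)/d}.$$

*Proof.* Put $N=K-[K]_k$ and $D=X-[K]_k$, so that $\mathcal E(X)=\|D\|_F^2-2\langle N,D\rangle$.

(a) Let $\theta=\sigma/\sigma_k(K)$, which we may assume is positive. The matrix $[K]_k$ is also a best rank-$k$ approximation of $[K]_k+N/\theta$. Therefore $2\langle N,D\rangle\le\theta\|D\|_F^2$.

(b) For $X=[K+\Delta]_k$, optimality gives $\|D\|_F^2\le2\langle N+\Delta,D\rangle$. As $\operatorname{rank}D\le2k$,

$$\mathcal E(X)\le2\langle\Delta,D\rangle,\qquad \|D\|_F\le2\|[N]_{2k}\|_F+2\sqrt{2k}\,\delta. \tag{2.3}$$

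Now use $\langle\Delta,D\rangle\le\sqrt{2k}\,\delta\|D\|_F$.

(c) We have $\|[N]_{2k}\|_F^2\le\min(\tau_k(K),2k\sigma^2)$. If $d>2k$, then $\tau_k(K)\ge d\sigma^2/8$. Hence, for every $d$,

$$\|[N]_{2k}\|_F\le4\sqrt{k\tau_k(K)/d}. \tag{2.4}$$

Let $P_0=U_0U_0^\top$ and $P_0'=V_0V_0^\top$, and put $\xi=\|(I-P_0)X\|$ and $\xi'=\|X(I-P_0')\|$. We claim that $\xi,\xi'\le10\delta$.

If $\sigma\le4\delta$, both are at most $\|D\|\le2\sigma+2\delta\le10\delta$. Otherwise let $X=\hat U\hat\Sigma\hat V^\top$ be the compact SVD, whose singular values are at least $3\sigma/4$. From $\hat U\hat\Sigma=(K+\Delta)\hat V$ we get

$$\xi\le\tfrac\sigma2\|(I-P_0')\hat V\|+\delta\le\tfrac23\xi'+\delta .$$

The same inequality holds with $\xi$ and $\xi'$ exchanged, so $\xi,\xi'\le3\delta$. This proves the claim.

Finally, $D=P_0DP_0'+(I-P_0)X+P_0X(I-P_0')$, and the last two terms have rank at most $k$. Thus $\langle\Delta,D\rangle\le\sqrt{2k}\,\delta_0\|D\|_F+20k\delta^2$. Insert (2.3) and (2.4), and use $\delta_0\le\delta$. ∎

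**Lemma 2.3.** *Let $O$ be a Haar orthogonal matrix of order $n$, and let an algorithm with a fixed random seed compute at most $\ell<n$ products with $O$ or $O^\top$. After giving it extra products if necessary, the conditional law of $O$ given the answers is that of*

$$O_0+U_\perp O'V_\perp^\top .$$

*Here $O'$ is Haar of order $n-\ell$. The other factors are determined by the answers: $O_0$ is a partial isometry of rank $\ell$, and $V_\perp,U_\perp$ are orthonormal bases of $\ker O_0$ and $\ker O_0^\top$.*

*Proof.* Since $O^\top x=y$ means $Oy=x$, the answers so far specify $O$ on a subspace $\mathcal V$. By linearity, the next query can be taken to be a unit vector orthogonal to $\mathcal V$, or to $O\mathcal V$ for a product with $O^\top$. Redundant or unused queries are replaced by new ones. Conditioning a Haar matrix on one column or one row leaves a Haar matrix between the orthogonal complements. The claim follows by induction. ∎

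## 3 Randomization for GSVD

We first prove a lower bound for all weight-oblivious algorithms. It is stated for two weights, so that it also applies in Section 4. We then show that the compression in [4] attains it for pairs.

### 3.1 Lower Bound for Weight-Oblivious Algorithms

**Theorem 3.1.** *Consider any weight-oblivious algorithm with $\ell\ge k$ products.*

*(a) For any nonnegative integers $k_1+k_2=k$, there are an orthogonal $A$ of order $2\ell$ and diagonal admissible weights such that*

$$\frac{\mathbb E\operatorname{exc}(\hat A)}\tau\ge\frac12\left[\Big(1+\frac{k_1(\kappa_B^2-1)}{2\ell}\Big)\Big(1+\frac{k_2(\kappa_G^2-1)}{2\ell}\Big)-1\right].$$

*(b) If $\kappa=\max(\kappa_B,\kappa_G)\ge2$, there are an orthogonal $A$ of order $200\ell$ and diagonal admissible weights such that $\operatorname{exc}(\hat A)\ge k\kappa^2\tau/(1000\ell)$ with probability at least $0.9$.*

*Proof.* Let $A$ be Haar of order $n$. Let $L$ be diagonal, with $\kappa_B$ in $k_1$ uniformly chosen positions and $1$ elsewhere. Define $R$ likewise from $\kappa_G$ and $k_2$, with all choices independent. It suffices to prove the bounds for this random input.

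All singular values of $M$ are at least $1$, and $M-A=(L-I)AR+A(R-I)$ has rank at most $k$. Hence $\tau=n-k$. Condition on the seed, the answers and the weights. Then $X=L\hat AR$ is fixed, and $A$ has the law in Lemma 2.3.

(a) Take $n=2\ell$. The entries of $O'$ are centered and uncorrelated, with variance $1/\ell$. The conditional mean of $\|M-X\|_F^2$ is therefore

$$\|LO_0R-X\|_F^2+\frac1\ell\|LU_\perp\|_F^2\,\|RV_\perp\|_F^2 .$$

The first term is at least $\ell-k$, because $LO_0R$ has $\ell$ singular values that are at least $1$. Call the two factors in the theorem $a$ and $b$. Then $\mathbb EL^2=aI$ and $\mathbb ER^2=bI$. The weights are independent of each other and of the answers, so the second term has mean $\ell ab$. Thus $\mathbb E\operatorname{exc}(\hat A)\ge\ell(ab-1)$, while $\tau\le2\ell$.

(b) By transposition assume $\kappa=\kappa_G$. Take $k_1=0$, $k_2=k$ and $n=200\ell$. Write $X$ as a multiple of a matrix $X_0$ with rank at most $k$ and $\|X_0\|_F=1$. Since $\|M\|_F^2=\tau+k\kappa^2$,

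$$\operatorname{exc}(\hat A)\ge k\kappa^2-\langle M,X_0\rangle^2 .$$

Let $J$ be the set of positions where $R$ equals $\kappa$, and put $z=\|O_0(:,J)\|_F^2$. Then $\mathbb Ez=k/200$, so $z\le k/10$ with probability at least $0.95$. We have $O_0R^2O_0^\top=O_0O_0^\top+(\kappa^2-1)O_0(:,J)O_0(:,J)^\top$. On that event, therefore,

$$\langle O_0R,X_0\rangle^2\le\|[O_0R]_k\|_F^2\le k+(\kappa^2-1)z\le0.325\,k\kappa^2 .$$

Also $\mathbb E\langle(A-O_0)R,X_0\rangle^2\le\kappa^2/(199\ell)$, so this square is at most $0.101\,k\kappa^2$ with probability at least $0.95$. Since $(\sqrt{0.325}+\sqrt{0.101})^2<0.8$, the two events together give $\operatorname{exc}(\hat A)\ge k\kappa^2/5$. Finally, $\tau\le200\ell$. ∎

An algorithm with fewer than $k$ products is also one with $k$ products. Hence, for $\kappa\ge2$ and $\varepsilon\le10^{-4}$, achieving $\varepsilon$-accuracy with probability $2/3$ on every input requires

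$$\ell\ge k\kappa^2/(1000\,\varepsilon). \tag{3.1}$$

### 3.2 The Gaussian Range Finder

For $Q$ with orthonormal columns, the truncated RSVD of $(QQ^\top A,B,G)$ is

$$\hat A_Q=L^{-1}[LQQ^\top AR]_kR^{-1}.$$

When $L=I$, this is the truncation of the approximate GSVD used in [4]. The following bounds are routine consequences of Section 2.2.

**Theorem 3.2.** *Let $Q$ be an orthonormal basis of the range of $A\Omega$, where $\Omega$ is Gaussian with $q\ge8k$ columns. Put $\mu=k\kappa_B^2\kappa_G^2/q$. With probability at least $2/3$, simultaneously for all admissible weights,*

$$\operatorname{exc}(\hat A_Q)\le C(\mu+\sqrt\mu)\,\tau,\qquad\text{and}\qquad \operatorname{exc}(\hat A_Q)\le C\mu\tau\quad\text{if }\kappa_B=1 .$$

*Proof.* Put $e=\|(I-QQ^\top)A\|$. By Lemma 2.1 and Markov's inequality, $e^2\le C\tau_k(A)/q$ with probability at least $2/3$. This event does not involve the weights. The first bound follows from (2.1) and Lemma 2.2(b), with $K=M$ and $\delta\le\kappa_B\kappa_Ge$.

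For any $U$ with orthonormal columns, Weyl's inequality for $M^\top M$ gives

$$\sigma_j^2(U^\top M)\ge\sigma_j^2(M)-\|(I-UU^\top)M\|^2. \tag{3.2}$$

If $L=I$, the squared error equals $\|M\|_F^2-\sum_{j\le k}\sigma_j^2(Q^\top M)$. By (3.2), it is at most $\tau+k\kappa_G^2e^2$. ∎

Forming $A\Omega$ and $Q^\top A$ takes at most $2q$ products. Comparison with (3.1) shows that the optimal cost for pairs is $\Theta(k\kappa_G^2/\varepsilon)$. In particular, power or Krylov iterations with $A$ alone cannot reduce its order.

## 4 Randomization for Restricted SVD

With two weights, Theorem 3.2 asks for $q$ of order $k\kappa_B^2\kappa_G^2/\varepsilon^2$, which is far above (3.1). We show that no choice of $Q$ closes this gap, and then close it with a different algorithm.

### 4.1 Lower Bound for Projection Based RSVD

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $\kappa_B,\kappa_G\ge2$, $0<\varepsilon\le10^{-4}$ and $\ell\le ck\kappa_B^2\kappa_G^2/\varepsilon^2$.*

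*(a) For every weight-oblivious algorithm with $\ell$ products, there is a matrix $A$ on which the probability of being $\varepsilon$-accurate for all admissible weights simultaneously is at most $1/2$.*

*(b) There is a diagonal positive definite $A$ such that, for every random $Q$ with at most $\ell$ orthonormal columns, some fixed admissible weights make $\hat A_Q$ $\varepsilon$-accurate with probability at most $3/5$. The law of $Q$ may depend on all of $A$.*

*The matrices are square, of order $O(k\kappa_B^2\kappa_G^2/\varepsilon^2)$.*

*Proof.* We build two nearly tied groups of restricted singular values, whose order is decided by a small part of $A$. Put

$$h=\tfrac12\sqrt{(\kappa_B^2+1)(\kappa_G^2+1)},\qquad s=\frac1{4400\,\varepsilon}\ge2,\qquad t=h\big(s+\tfrac19\big),\qquad w=\frac{s+2/9}{s+1/9},$$

and $n_0=\lceil kh^2s^2\rceil$. Note that $\kappa_B\kappa_G\le2h$. Choose $c$ so small that $\ell\le n_0/(2\cdot10^5)$.

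Let $A=\operatorname{diag}(tI_k,sI_k,O)$, where $O$ is orthogonal of order $n_0$. Let $E_1,E_2$ contain the coordinate vectors of the first two blocks. For a matrix $F$ with $k$ orthonormal columns supported on the third block, define

$$L=I+\tfrac{\kappa_B-1}2(E_2+AF)(E_2+AF)^\top,\qquad R=I+\tfrac{\kappa_G-1}2(E_2+F)(E_2+F)^\top,$$

$$D=I-2FF^\top,\qquad W=I+(w-1)E_1E_1^\top .$$

The pairs $(L,R)$, $(L,RW)$ and $(L,DRD)$ are admissible.

Consider the three matrices $LAR$, $LARW$ and $LADR$. Use orthonormal bases beginning with $(E_1,E_2,AF)$ on the left and $(E_1,E_2,F)$ on the right. Each matrix then has three diagonal blocks:

- The first is $tI_k$, except for $LARW$, where it is $wtI_k$.
- The second is $N_+\otimes I_k$, except for $LADR$, where it is $N_-\otimes I_k$.
- The third is orthogonal of order $n_0-k$.

Here $N_\pm=s\,l_1r_1^\top\pm l_2r_2^\top$, where $l_1,l_2$ are the columns of

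$$\frac12\begin{bmatrix}\kappa_B+1&\kappa_B-1\\ \kappa_B-1&\kappa_B+1\end{bmatrix},$$

and $r_1,r_2$ are defined in the same way from $\kappa_G$. We have $\|l_i\|\|r_i\|=h$. The cosine between $l_1$ and $l_2$ is $(\kappa_B^2-1)/(\kappa_B^2+1)\ge3/5$, and the same bound holds for $r_1,r_2$. Hence $\langle l_1r_1^\top,l_2r_2^\top\rangle\ge h^2/3$, which gives

$$h(s+\tfrac13)\le\sigma_1(N_+)\le h(s+1),\qquad \sigma_1(N_-)\le\|N_-\|_F\le hs,\qquad \sigma_2(N_\pm)\le h .$$

The leading $k$ singular values thus come from the first block for $LADR$, and from the second block for the other two matrices. In all three cases

$$\tau_k\le4kh^2s^2,\qquad 1-\frac{\sigma_{k+1}}{\sigma_k}\ge\frac1{9s+3}\ge\frac1{11s}.$$

By Lemma 2.2(a), an $\varepsilon$-accurate approximation $X$ of one of these matrices lies within Frobenius distance $\sqrt{44\varepsilon sk}\,hs\le0.1\sqrt k\,t$ of its truncated SVD. Therefore $\|X\|_F\le1.6\sqrt k\,t$, and

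$$\|XE_1\|_F\le0.1\sqrt k\,t\ \text{ for }LAR\text{ and }LARW,\qquad \|XE_1\|_F\ge0.9\sqrt k\,t\ \text{ for }LADR. \tag{4.1}$$

(a) Let $O$ be Haar. A product with $A$ or $A^\top$ amounts to one product with $O$ or $O^\top$. Since $n_0-\ell\ge k$, we can take $F$ to be the first $k$ columns of $V_\perp$ in Lemma 2.3, placed in the third block.

For a fixed seed, $A$ and $AD$ produce the same answers and have the same conditional law. With the weights $(L,R)$, the algorithm returns the same matrix for both. By (4.1) it fails on at least one. Its success probability, averaged over $O$, is therefore at most $1/2$.

(b) Let $O=I$, and let $F$ consist of $k$ distinct coordinate vectors of the third block, chosen uniformly and independently of $Q$. Put $\tilde A=QQ^\top A$ and

$$Y_1=L\tilde ARW,\qquad Y_2=L\tilde ADR,\qquad X_i=[Y_i]_k .$$

The weighted outputs for the pairs $(L,RW)$ and $(L,DRD)$ are $X_1$ and $X_2D$. Suppose that both are $\varepsilon$-accurate, so that (4.1) applies to $X_1$ and $X_2$.

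Each $X_i$ is a nearest point to $Y_i$ among matrices of rank at most $k$. Adding the two optimality inequalities gives $\langle Y_1-Y_2,X_1-X_2\rangle\ge0$. Moreover,

$$Y_1-Y_2=(w-1)L\tilde AE_1E_1^\top+2LQQ^\top FF^\top R .$$

Since $X_i$ is obtained from $Y_i$ by an orthogonal projection on the left, $\langle Y_iE_1,X_iE_1\rangle=\|X_iE_1\|_F^2$. Also $Y_1E_1=wL\tilde AE_1$, $Y_2E_1=L\tilde AE_1$ and $(w-1)t=h/9$. Hence

$$\begin{aligned}0&\le(w-1)\Big(\tfrac1w\|X_1E_1\|_F^2-\|X_2E_1\|_F^2\Big)+2\kappa_B\kappa_G\|Q^\top F\|_F\|X_1-X_2\|_F\\ &\le-\tfrac{0.8}9\,kht+12.8\sqrt k\,ht\,\|Q^\top F\|_F .\end{aligned}$$

This forces $\|Q^\top F\|_F^2\ge k/144^2$. But $\mathbb E\|Q^\top F\|_F^2\le k\ell/n_0$, so that event has probability at most $144^2\ell/n_0\le1/5$.

The two success probabilities, averaged over $F$, therefore sum to at most $6/5$. For some fixed $F$, one of them is at most $3/5$. ∎

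Theorem 3.2 shows that both parts have the correct order. Part (b) covers the exact truncated SVD of $A$, so computing the dominant subspace more accurately does not help.

### 4.2 An Optimal Single-Pass Algorithm

Projection discards the small part of $A$, and the resulting bias can be magnified by both weights. We replace this bias by random error.

Let $P\in\mathbb R^{n\times r}$ have orthonormal columns, with $r\le q$, and let $\Psi\in\mathbb R^{n\times2q}$ be Gaussian. Define

$$\mathcal S(P,\Psi)=\Gamma^\dagger P^\top+\frac1{2q-r}(I-\Gamma^\dagger\Gamma)\Psi^\top,\qquad \Gamma=P^\top\Psi .$$

We use $(A\Psi)\mathcal S(P,\Psi)$ as an estimate of $A$. Its first term is the usual two-sided reconstruction, and its second term estimates what that reconstruction discards.

**Lemma 4.2.** *Let $q\ge4$, let $P$ be fixed, and put $\Pi=I-PP^\top$ and $N=\Psi\mathcal S(P,\Psi)-I$. Then $N=\Pi N$. Let $\mathcal L$ be a fixed linear map into matrices with at most $d\le q$ rows and columns, such that $\|\mathcal L(Z)\|_F\le\lambda\|Z\|_F$ for all $Z$. Then*

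$$\mathbb E\|\mathcal L(N)\|^2\le C\lambda^2d/q .$$

*Proof.* Put $q'=2q-r\ge q$, and let $H$ be an orthonormal basis of $\ker\Gamma$. Substituting $\Psi=P\Gamma+\Pi\Psi$ gives

$$N=\Pi\Psi\Gamma^\dagger P^\top+\Pi\Big(\frac1{q'}\Psi HH^\top\Psi^\top-I\Big)\Pi .$$

This proves $N=\Pi N$. Now take $\lambda=1$ and condition on $\Gamma$, which is independent of $\Pi\Psi$.

For unit vectors $u,v$ we have $u^\top\mathcal L(N)v=\langle Z,N\rangle$ with $\|Z\|_F\le1$. The first term of $N$ contributes a centered Gaussian of variance at most $\|\Gamma^\dagger\|^2$. The second contributes a variable distributed as

$$\frac1{q'}\sum_{j\le q'}\sum_i\nu_i(g_{ij}^2-1).$$

Here the $g_{ij}$ are independent standard normals, and the $\nu_i$ are the eigenvalues of the symmetric part of $\Pi Z\Pi$, so that $\sum\nu_i^2\le1$. By Bernstein's inequality [16, Section 2.8], for every $z>0$,

$$|\langle Z,N\rangle|\le C\big(\|\Gamma^\dagger\|\sqrt z+\sqrt{z/q}+z/q\big)$$

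with probability at least $1-4e^{-z}$.

The norm of $\mathcal L(N)$ is at most twice the maximum of $|u^\top\mathcal L(N)v|$ over two $1/4$-nets, each of size at most $9^d$ [16, Section 4.4]. Take a union bound with $z=5d+z'$ and integrate over $z'\ge0$. The conditional second moment is at most $C(d\|\Gamma^\dagger\|^2+d/q+d^2/q^2)$. Conclude with (2.2) and $d\le q$. ∎

There are two such estimates of $A$, one from each side. In suitable bases, the error of the first decreases along the rows, and the error of the second decreases along the columns. Algorithm 1 uses the first below a dyadic staircase and the second above it.

---

**Algorithm 1. Staircase based randomized RSVD**

**Input:** $A\in\mathbb R^{m\times n}$, target rank $k$, and $q\ge8k$. The weights are needed only from step 4.

**Output:** $\hat A$ of rank at most $k$.

1. Draw independent Gaussian matrices $\Omega\in\mathbb R^{n\times q}$, $\Phi\in\mathbb R^{m\times q}$, $\Psi\in\mathbb R^{n\times2q}$ and $\Xi\in\mathbb R^{m\times2q}$. Compute $A\Omega$, $A^\top\Phi$, $A\Psi$ and $A^\top\Xi$.
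2. Compute orthonormal bases $Q$ of the range of $A\Omega$ and $P$ of the range of $A^\top\Phi$.
3. Keep $A_1=(A\Psi)\mathcal S(P,\Psi)$ and $A_2=\mathcal S(Q,\Xi)^\top(A^\top\Xi)^\top$ in factored form.
4. Let $U$ and $V$ contain the left singular vectors of $LA\Omega$ and $RA^\top\Phi$, respectively, for the nonzero singular values in non-increasing order.
5. Set $K_1=U^\top LA_1RV$ and $K_2=U^\top LA_2RV$.
6. Set $\hat K_{ij}=(K_1)_{ij}$ if $\lfloor\log_2j\rfloor\le\lfloor\log_2i\rfloor$, and $\hat K_{ij}=(K_2)_{ij}$ otherwise.
7. Return $\hat A=L^{-1}U[\hat K]_kV^\top R^{-1}$.

---

The algorithm uses $6q$ products, all of which can be formed in one pass over $A$. Steps 4–7 involve the weights only through $L^2A\Omega$ and $R^2A^\top\Phi$. The remaining work is therefore $q$ solves with each of $BB^\top$ and $G^\top G$, and $O((m+n+q)q^2)$ operations.

**Theorem 4.3.** *Fix any $A$ and any admissible weights, and put $x=k\kappa_B^2/q$ and $y=k\kappa_G^2/q$. Algorithm 1 satisfies*

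$$\mathbb E\operatorname{exc}(\hat A)\le C(x+y+xy)\,\tau,\qquad \mathbb E\|M-U\hat KV^\top\|^2\le C(x+y+xy)\,\frac\tau k .$$

*Proof.* Almost surely, $P,Q,U,V$ all have $r=\min(q,\operatorname{rank}A)$ columns. They depend only on $\Omega$ and $\Phi$. Put

$$\eta^2=\|(I-UU^\top)M\|^2+\|M(I-VV^\top)\|^2,\qquad e^2=\|A(I-PP^\top)\|^2+\|(I-QQ^\top)A\|^2 .$$

Apply Lemma 2.1 to $LA$, $RA^\top$, $A$ and $A^\top$, and use (2.1). This gives

$$k\,\mathbb E\eta^2\le C(x+y)\tau,\qquad \mathbb Ee^2\le C\tau/q. \tag{4.2}$$

Let $K=U^\top MV$. Write $\Delta=\hat K-K=\Delta_1+\Delta_2$, where $\Delta_i$ is supported on the entries taken from $K_i$. Let $\mathbb E'$ denote expectation conditional on $\Omega$ and $\Phi$.

*The norm of $\Delta$.* In the notation of Lemma 4.2, $K_1-K=U^\top LA\Pi\,N\,RV$. The numbers

$$b_i=\|U(:,i{:}r)^\top LA\Pi\|$$

are non-increasing in $i$. For $i\le k$ we use $b_i\le\kappa_Be$. For $i>k$ we use $b_i\le\|\Pi_{i-1}LA\|$, where $\Pi_{i-1}$ is the projector of Lemma 2.1 for the matrix $LA$. That lemma and (4.2) give

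$$\mathbb E\sum_{i\le r}b_i^2\le C(1+x)\tau .$$

The rows $2^j\le i<2^{j+1}$ of $\Delta_1$ are supported on the columns with index below $2^{j+1}$. They form a linear image of $N$ to which Lemma 4.2 applies, with $\lambda=\kappa_Gb_{2^j}$ and $d=\min(2^{j+1},r)$. The squared norm of a matrix is at most the sum of the squared norms of its row blocks. Hence

$$\mathbb E'\|\Delta_1\|^2\le\frac{C\kappa_G^2}q\sum_{2^j\le r}2^jb_{2^j}^2\le\frac{2C\kappa_G^2}q\sum_{i\le r}b_i^2,$$

where the last step uses the monotonicity of the $b_i$. Thus $k\,\mathbb E\|\Delta_1\|^2\le Cy(1+x)\tau$.

The columns $2^j\le i<2^{j+1}$ of $\Delta_2$ are supported on the rows with index below $2^j$. The transposed argument gives $k\,\mathbb E\|\Delta_2\|^2\le Cx(1+y)\tau$. Altogether,

$$k\,\mathbb E\|\Delta\|^2\le C(x+y+xy)\tau. \tag{4.3}$$

Since $\|M-U\hat KV^\top\|\le\sqrt2\,\eta+\|\Delta\|$, the second assertion follows.

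*The truncation error.* By orthogonality,

$$\|M-U[\hat K]_kV^\top\|_F^2=\|M\|_F^2-\sum_{j\le k}\sigma_j^2(K)+\mathcal E,\qquad \mathcal E=\|K-[\hat K]_k\|_F^2-\tau_k(K).$$

Applying (3.2) once on each side gives $\sigma_j^2(K)\ge\sigma_j^2(M)-\eta^2$. Therefore

$$\operatorname{exc}(\hat A)\le k\eta^2+\mathcal E. \tag{4.4}$$

If $\sigma_{k+1}(K)=0$, then $\mathcal E\le8k\|\Delta\|^2$ by Lemma 2.2(b). Otherwise we use Lemma 2.2(c), in which $U_0$, $V_0$ and $d\le q$ depend only on $\Omega$ and $\Phi$.

Setting entries to zero does not increase the Frobenius norm. So Lemma 4.2 applies to the map $N\mapsto U_0^\top\Delta_1V_0$ with $\lambda=\kappa_B\kappa_Ge$, and likewise for $\Delta_2$. This gives

$$\mathbb E'\delta_0\le C\kappa_B\kappa_G\,e\sqrt{d/q}.$$

The factor $\sqrt d$ cancels in Lemma 2.2(c). Since $\tau_k(K)\le\tau$, in both cases

$$\mathbb E'\mathcal E\le48k\,\mathbb E'\|\Delta\|^2+Ck\kappa_B\kappa_G\,e\sqrt{\tau/q}.$$

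By (4.2), the last term has mean at most $C\sqrt{xy}\,\tau\le C(x+y)\tau$. Combining this with (4.2)–(4.4) proves the first assertion. ∎

By Weyl's inequality, the second bound controls the error in every restricted singular value. The first bound matches Theorem 3.1 over the whole range of sketch sizes $\ell\ge48k$.

**Corollary 4.4.** *Suppose that $\max(\kappa_B,\kappa_G)\ge2$. Take the worst case over all dimensions, all matrices $A$ and all fixed admissible weights.*

*(a) For $0<\varepsilon\le10^{-4}$, the least number of products with which a weight-oblivious algorithm is $\varepsilon$-accurate with probability $2/3$ is $\Theta(k(\kappa_B^2+\kappa_G^2)/\varepsilon)$.*

*(b) For $k\ge2$ and $\ell\ge48k$, the least value of $\mathbb E\operatorname{exc}(\hat A)/\tau$ attainable by such an algorithm with $\ell$ products is*

$$\Theta\left(\Big(1+\frac{k\kappa_B^2}\ell\Big)\Big(1+\frac{k\kappa_G^2}\ell\Big)-1\right).$$

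*Proof.* Part (a) follows from (3.1), Theorem 4.3 and Markov's inequality.

For the upper bound in (b), take $q=\lfloor\ell/6\rfloor$. For the lower bound, apply Theorem 3.1(a) with $k_1,k_2\ge k/3$, and use $\kappa^2-1\ge3\kappa^2/4$ for $\kappa\ge2$. If one bound, say $\kappa_B$, is below $2$, the displayed expression is at most $3k\kappa_G^2/\ell$, and the factor involving $\kappa_G$ suffices. ∎

## 5 An Example

The last step of a GCUR algorithm returns to $A$ to compute the middle matrix. The following exact example shows that this step need not repair a sketch that is too narrow.

**Example 5.1.** Let $q=k+p\ge4$ be the sketch width in the DEIM based algorithm [4, Algorithm 3]. For a small absolute constant $c$, put $\theta=c/\sqrt q$, and let $\kappa>1/\theta$. Consider the pair

$$A=\operatorname{diag}(\theta I_k,I_{2q}),\qquad G=\operatorname{diag}(\kappa^{-1}I_k,I_{2q}).$$

Here $\tau=2q$, and the leading generalized singular vectors span the first $k$ coordinates. The deterministic GCUR method [8] selects exactly those rows and columns of $A$, so its weighted error is optimal.

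Split the Gaussian test matrix into its first $k$ rows $\Omega_1$ and its last $2q$ rows $\Omega_2$. By (2.2), $\|\Omega_1\|\|\Omega_2^\dagger\|\le C$ with probability at least $0.9$. On this event, every nonzero vector $(z_1,z_2)$ in the range of $A\Omega$ satisfies

$$\|z_1\|_\infty\le C\theta\|z_2\|\le C\theta\sqrt{2q}\,\|z_2\|_\infty<\|z_2\|_\infty .$$

DEIM chooses each row index as the position of a largest entry, in modulus, of such a vector. It therefore selects none of the first $k$ rows. The first $k$ columns of the resulting approximation $\hat A$ vanish for every choice of the middle matrix, and

$$\frac{\|(A-\hat A)G^{-1}\|_F^2}\tau\ge\frac{k\theta^2\kappa^2}{2q}=\frac{c^2k\kappa^2}{2(k+p)^2}.$$

Thus no oversampling parameter chosen independently of $\kappa$ keeps the weighted error of the randomized GCUR method within a bounded factor of the deterministic one.

## 6 Conclusion

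We have determined, up to absolute constants, the cost of sketching $A$ before its weights are known. For pairs, the Gaussian range finder is optimal once its width is of order $k\kappa^2/\varepsilon$. For triplets with both condition bounds at least $2$, projection costs $k\kappa_B^2\kappa_G^2/\varepsilon^2$. The staircase algorithm lowers this to the optimal $k(\kappa_B^2+\kappa_G^2)/\varepsilon$, provided that the weights do not depend on the sketch. Theorem 4.1(a) shows that this proviso is necessary.

We have not optimized the constants or studied rounding errors. We also leave open the optimal sketch size when only the restricted singular values, or only the CUR indices, are required.
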